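# The Exact Approximability of Logistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Logistic MDPs extend a click-prediction model to a model of long-term user behavior. Many state variables determine a logistic response, and that response in turn drives the variables. Such models are solved by approximate linear programming (ALP), whose guarantees are relative to a hand-chosen basis. We ask how close to the optimal policy one can come in polynomial time.

The answer is determined by the *feedback gain* $G$, which measures the total effect of one response on later ones. Let $\mu(G)$ be the largest root of $\mu=\tanh(G\mu)$. We assume bounded domains, a bounded logit range, and variables that change a bounded number of times before their past is forgotten or discounted. We give a polynomial-time planner that loses at most $\mu(G)+\varepsilon$ in normalized value, and we prove that a loss of $\mu(G)-\varepsilon$ is NP-hard to achieve when $G>1$. Thus there is an approximation scheme for $G\le 1$ and, unless NP $\subseteq$ BPP, for no larger gain. No bound on the horizon or the mixing time is needed.

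The planner solves one LP over $O(\log|A|)$ randomly chosen variables, where $A$ is the action set. This number is independent of the number of variables, the discount factor and the time scales of the dynamics. Our analysis also shows that ALP with all basis functions of logarithmic scope has worst-case error $\mu(G)$, up to $\varepsilon$.

## 1 Introduction

Advertising and recommender systems predict user responses from features that summarize past interactions. Each action and response changes these features, so optimizing long-term engagement is a planning problem. Mladenov et al. [16] formalized it as a *logistic MDP* and showed how to apply ALP despite the coupling that the response creates.

Their analysis controls the error from inexact constraint generation and from discretizing the sigmoid. It leaves open whether any manageable basis is adequate, and whether any efficient method can find a near-optimal policy. The setting of interest makes these questions hard. Some features summarize the last few impressions and others summarize months of activity, so the process mixes slowly and the horizon is long.

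We answer both questions for models whose variables interact through the action and the response. Our planner, *ALP-SAMPLE*, draws a few variables with probability proportional to their influence on the logit and plans for those alone. The danger is overfitting: a policy that watches the sample for a long time might steer it away from the other variables. We show that it cannot. A sequence of actions and responses has a single information budget of order $\log|A|$, shared among all time scales.

Our contributions are as follows:

- In Section 4.3, we prove that a sample of $O(\log|A|)$ variables tracks the full logit under every adaptive policy, uniformly in the horizon and the time scales.
- In Section 4.4, we show that ALP-SAMPLE loses at most $\mu(G)+\varepsilon$. The same bound holds for the error of ALP with a fixed, generic basis.
- In Section 5, we prove matching lower bounds for every $G>1$, both for polynomial-time planners and, unconditionally, for ALP. We also show that logarithmic scope and our two quantitative assumptions are needed.
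- In Section 6, we treat multiple responses, non-linear response models and rare responses.

## 2 Background and Related Work

### 2.1 Logistic MDPs and ALP

There are state variables $X_1,\dots,X_n$ with domains $D_i$ of size at most $d$, and a finite action set $A$. When action $a$ is taken in state $\mathbf x$, the response $\varphi\in\{0,1\}$ equals 1 with probability $\sigma(f(\mathbf x,a))$, where $\sigma$ is the sigmoid and
$$f(\mathbf x,a)=v(a)+\sum_i u_i(x_i,a).$$
Dependence of $u_i$ on $a$ allows crosses between state and action features.

We call $e=(a,\varphi)$ an *event*, and write $q=2|A|$ for the number of events. The event earns a reward $r(e)\in[0,1]$. The variables then move independently, according to stochastic matrices $P_i^e$. This is the case of [16] in which no variable has another state variable as a parent. It includes static features and bucketized counts, and small groups of dependent variables can be merged into one.

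For a random sequence $Z_t$ and discount factor $\gamma<1$, write
$$\langle Z\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E Z_t .$$
Fix an initial distribution $\alpha$. A policy $\pi$ has normalized value $V^\pi=\langle r(e_t)\rangle\in[0,1]$. We write $V^*$ for the optimum and $V^*(\mathbf x)$ for the optimum from state $\mathbf x$. The *loss* of $\pi$ is $V^*-V^\pi$.

ALP [4, 9, 22] restricts the Bellman LP to the span of a basis. The *scope-$m$ ALP* uses all functions of at most $m$ variables:
$$\min_V\ \mathbb E_\alpha V\quad\text{s.t.}\quad V(\mathbf x)\ge \mathbb E\big[(1-\gamma)r(e)+\gamma V(\mathbf x')\mid \mathbf x,a\big]\quad\forall\,\mathbf x,a. \tag{1}$$
Denote its value by $\mathrm{ALP}_m$. Every feasible $V$ dominates $V^*(\cdot)$, so $\mathrm{ALP}_m-V^*$ is the usual $\alpha$-weighted $L_1$ error.

### 2.2 Guarantees for Large MDPs

The standard bound of de Farias and Van Roy [4] is $2/(1-\gamma)$ times the best max-norm error of the basis, which is generally unknown. Sparse sampling [13] needs no basis, but its cost is exponential in the horizon. Decay arguments for networked MDPs [21] require small neighborhoods, whereas our response is adjacent to every variable.

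The closest algorithmic work subsamples agents. Anand and Qu [2] control a population through a sample of $k$ agents. Their agents share one kernel and do not feed back into the dynamics, and their normalized loss bound is $\tilde O(1/((1-\gamma)\sqrt k))$. Anand et al. [1] introduce weighted sampling for heterogeneous interactions, at a fixed discount factor. In our setting every variable has its own kernel, and the sample size is independent of $\gamma$.

Tennenholtz et al. [24] study logistic models driven by discounted sums of history features. Ye et al. [25] study choice models driven by linear recursions. Their cumulative choice sensitivity is analogous to our gain. They use it to bound the span of the bias function, and they plan with a supplied basis. To our knowledge, the optimal polynomial-time loss has not been determined for any of these models.

### 2.3 Sources of Our Techniques

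Summarizing many linear queries by a few multiplicative-weights updates follows Hardt and Rothblum [10]. Short descriptions are known to prevent adaptive overfitting [6]. Budget arguments across dyadic scales appear in selective prediction [5, 20] and in the local repetition lemma [8]. Coupling a real process to a simulated one is used for restless bandits by Hong et al. [12].

The function $\mu$ is the spontaneous magnetization of the Curie–Weiss model [7]. The transition at $G=1$ resembles the one Sly [23] established for approximate counting.

## 3 Feedback in Logistic MDPs

Each domain $D_i$ is given with a metric $\mathrm{dist}_i$ such that $|u_i(x,a)-u_i(y,a)|\le \mathrm{dist}_i(x,y)$ for all $a$. Let $B_i$ be its diameter and $\mathcal W_i$ the associated 1-Wasserstein distance. We describe each variable by three numbers:

- The *speed* $\rho_i=\max_{x,e}(1-P_i^e(x,x))$ is its largest probability of moving.
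- The *forgetting rate* $h_i\in[0,1]$ satisfies $\mathcal W_i(P_i^e(x,\cdot),P_i^e(y,\cdot))\le(1-h_i)\,\mathrm{dist}_i(x,y)$ for all $x,y,e$. This is a curvature bound in the sense of [18].
- The *sensitivity* is $s_i=\max_{x,a}\mathcal W_i(P_i^{(a,1)}(x,\cdot),P_i^{(a,0)}(x,\cdot))$.

One can always use the discrete metric scaled by the range of $u_i$, after discarding variables that do not affect the logit. Then $h_i$ is the mixing rate of Boyen and Koller [3], and it may be zero.

Let $\lambda_i=1-\gamma(1-h_i)$, the rate at which the past of $X_i$ is forgotten or discounted. The *range*, *turnover* and *gain* of the model are
$$B=\sum_iB_i,\qquad \Lambda=\max\Big(1,\max_i\frac{\rho_i}{\lambda_i}\Big),\qquad G=\frac{\gamma}{4}\sum_i\frac{s_i}{\lambda_i}.$$
Thus $4G$ bounds the total discounted change in future logits caused by flipping one response, with all other events held fixed. The factor $1/4$ is the maximum slope of $\sigma$. Note that $\mu(G)=0$ exactly when $G\le1$.

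We regard $B$, $\Lambda$ and $d$ as constants. This places no restriction on time scales, as the following examples show:

- A static variable has $\rho_i=s_i=0$. If the initial state is known, it can be absorbed into $v$.
- A variable that is redrawn with probability $\rho$ from an event-dependent distribution has turnover 1, however small $\rho$ is.
- Consider a counter on $\{0,\dots,d-1\}$ that advances with probability $\rho\le1/2$ on designated events, and decreases from $x$ with probability $\rho x/(d-1)$. Under a multiple of the metric $|x-y|$, it has $h_i=\rho/(d-1)$ and turnover at most $2(d-1)$.
- A variable that never forgets is allowed if its speed is at most $\Lambda(1-\gamma)$.

Redrawn variables satisfy $s_i\le h_iB_i$, as do these counters when their weights are linear in $x$. If every variable satisfies this inequality, then $G\le B/4$, and our results put the threshold at range 4. For comparison, [16] reports logit ranges of about 2 in applications.

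## 4 Linear Programming on a Sample of Variables

We first describe ALP-SAMPLE, and then bound its sampling error and its loss. By adjusting $v$, we may assume that $g_i=u_i/B_i$ takes values in $[0,1]$.

### 4.1 The Sampled LP

Draw $i_1,\dots,i_m$ independently, choosing $i$ with probability $B_i/B$. Let $S$ be the set of indices drawn. The *sampled logit*
$$\hat f(\mathbf x,a)=v(a)+\frac Bm\sum_{j\le m}g_{i_j}(x_{i_j},a)$$
is an unbiased estimate of $f$ that depends only on $\mathbf x_S$ and $a$.

Let $\mathbf y$ range over assignments to $S$. Write $P_S^e$ for the product of the kernels in $S$, and $\alpha_S$ for the marginal of $\alpha$. Given a tolerance $\zeta>0$, we solve
$$\max_{\omega\ge0}\ \sum_{\mathbf y,e}\omega(\mathbf y,e)\,r(e)$$
subject to
$$\sum_e\omega(\mathbf y',e)=(1-\gamma)\alpha_S(\mathbf y')+\gamma\sum_{\mathbf y,e}\omega(\mathbf y,e)P_S^e(\mathbf y,\mathbf y')\quad\forall\,\mathbf y', \tag{2}$$
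$$\sum_{\mathbf y,a}\big|\omega(\mathbf y,a,1)-\sigma(\hat f(\mathbf y,a))\,\omega(\mathbf y,a)\big|\le\zeta. \tag{3}$$
Here $\omega(\mathbf y,a)=\omega(\mathbf y,a,0)+\omega(\mathbf y,a,1)$. The LP chooses both actions and responses, but (3) keeps the responses close to the sampled model on average. It is feasible, since the responses may follow $\sigma(\hat f)$ exactly. Let $U_S$ be its value.

**Proposition 1.** *With probability at least $1-B/(8\zeta\sqrt m)$, we have $U_S\ge\mathrm{ALP}_m$.*

*Proof.* The LP (1) is feasible and bounded. By duality, there is $\omega^*(\mathbf x,a)\ge0$ with expected reward $\mathrm{ALP}_m$ such that
$$\sum_{\mathbf x,a}\omega^*(\mathbf x,a)\big(V(\mathbf x)-\gamma\,\mathbb E[V(\mathbf x')\mid\mathbf x,a]\big)=(1-\gamma)\mathbb E_\alpha V$$
for every basis function $V$. Taking $V=1$ shows that $\omega^*$ is a probability distribution.

Append a response drawn from the true model, and let $\omega$ be the marginal on $(\mathbf x_S,a,\varphi)$. Its objective value is $\mathrm{ALP}_m$. Indicators of assignments to $S$ are basis functions, so $\omega$ satisfies (2).

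The left side of (3) is at most $\frac14\mathbb E_{\omega^*}|f-\hat f|$. The distribution $\omega^*$ does not depend on the sample, and each $\hat f(\mathbf x,a)$ has standard deviation at most $B/(2\sqrt m)$. Markov's inequality completes the proof. □

### 4.2 Executing the Solution

Let $\omega$ solve the sampled LP. The policy maintains a *shadow state* $\mathbf Y_S(t)$, initially equal to $\mathbf X_S(0)$. At time $t$ it does the following:

1. It plays $a_t\sim\omega(\cdot\mid\mathbf Y_S(t))$. Let $p_t=\sigma(f(\mathbf X(t),a_t))$ and $\tilde p_t=\omega(1\mid\mathbf Y_S(t),a_t)$.
2. After seeing $\varphi_t$, it draws a shadow response $\psi_t$. It uses the coupling in which $\psi_t$ has mean $\tilde p_t$ and $\Pr(\varphi_t\ne\psi_t)=|p_t-\tilde p_t|$.
3. After seeing $\mathbf X(t+1)$, it draws each $Y_i(t+1)$ independently, conditional on $X_i(t+1)$. It uses a $\mathcal W_i$-optimal coupling of $P_i^{(a_t,\varphi_t)}(X_i(t),\cdot)$ and $P_i^{(a_t,\psi_t)}(Y_i(t),\cdot)$.

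Given the sample, the shadow is the Markov chain that draws events from $\omega(e\mid\mathbf y)$. By (2) and the usual correspondence between flows and policies [19, Section 6.9], its discounted occupancy is exactly $\omega$.

We write $\pi$ for the whole randomized policy, including the draw of the sample. In the analysis we apply step 3 to all $n$ variables, which defines a full shadow state $\mathbf Y(t)$.

### 4.3 Sampling Error

We need $\hat f$ to be close to $f$ along the shadow trajectory, although that trajectory was optimized for the sample. We first show that the recent past, as seen by all sampled variables together, usually has a short description.

#### 4.3.1 Compression Across Time Scales

Fix a power of two $T$, and numbers $W\ge1$ and $\eta,\delta\in(0,1)$. Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. With division by zero read as $\infty$, define
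$$b_i=\big\lfloor\min(T,\max(1,\eta/\rho_i))\big\rfloor_2,\qquad \ell_i=\big\lfloor\min(T,W/\rho_i)\big\rfloor_2 .$$
Partition $\{0,\dots,T-1\}$ into consecutive *$i$-blocks* of length $b_i$, and into consecutive *$i$-frames* of length $\ell_i$. With $R=2W/\eta$, we have
$$\rho_i(b_i-1)\le\eta,\qquad \rho_i\ell_i\le W,\qquad 1\le\ell_i/b_i\le R. \tag{4}$$

For a distribution $\nu$ on events, put $P_i^\nu=\sum_e\nu(e)P_i^e$. Given a stream $e_0,\dots,e_{T-1}$, let $\xi_I$ be its empirical distribution on a block $I$.

Fix a set $J$ of variables. A *summary at time $t$* assigns a distribution $\nu_{i,I}$ to each $i\in J$ and each $i$-block $I$ of the $i$-frame containing $t$. It is *accurate* for the stream if, for all such $i,I$ and all $x\in D_i$,
$$\big\|P_i^{\xi_I}(x,\cdot)-P_i^{\nu_{i,I}}(x,\cdot)\big\|_{TV}\le\eta\rho_i. \tag{5}$$

**Lemma 2.** *Let $k=\lceil 2R\ln q/(\delta\eta^2)\rceil$. For each $t<T$ there is a set $\mathcal K_t$ of summaries, depending on $J$ but not on the stream, with*
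$$\ln|\mathcal K_t|\le k\big(1+\ln(1+|J|Rd2^d/k)\big).$$
*For every stream, $\mathcal K_t$ contains an accurate summary for all but at most $\delta T$ times $t$.*

*Proof.* If $\rho_i=0$, then (5) holds automatically. Otherwise, a *test* for $i$ is a function
$$\chi(e)=\big(P_i^e(x,D')-\mathbf 1[x\in D']\big)/\rho_i\in[-1,1],\qquad x\in D_i,\ D'\subseteq D_i .$$
There are at most $d2^d$ tests. If a distribution $\nu$ violates (5), then $\mathbb E_{\xi_I}\chi-\mathbb E_\nu\chi>\eta$ for some test.

Keep one distribution $\nu_s$ for each time $s$, initially uniform. Process $J$ in order of increasing speed, breaking ties by index. Block and frame lengths are non-increasing in this order, so the partitions are nested.

For the current variable $i$ and each $i$-block $I$, the distributions $\nu_s$ with $s\in I$ have a common value $\nu$. While $\nu$ violates (5), choose a violated test $\chi$ and replace $\nu$ throughout $I$ by the distribution proportional to $\nu(e)\exp(\eta\chi(e))$. Record this *update* as $(i,I,\chi)$. Let $\nu_{i,I}$ be the value when the loop ends.

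The potential $\sum_s-\ln\nu_s(e_s)$ starts at $T\ln q$ and is never negative. By Hoeffding's lemma, an update lowers it by
$$|I|\big(\eta\,\mathbb E_{\xi_I}\chi-\ln\mathbb E_\nu \exp(\eta\chi)\big)\ge|I|\eta^2/2 .$$
So the procedure terminates, and the lengths $|I|$ of all updates sum to at most $2T\ln q/\eta^2$.

Call an update $(i,I,\chi)$ *relevant to $t$* if $I$ lies in the $i$-frame containing $t$. Each update is relevant to at most $R|I|$ times. Hence all but $\delta T$ times have at most $k$ relevant updates.

Now let $I$ be an $i$-block in the $i$-frame of $t$. Then $\nu_{i,I}$ is proportional to $\exp(\eta\sum\chi)$, where the sum is over updates $(i',I',\chi)$ with $i'$ no later than $i$ and $I'\supseteq I$. By nesting, all these updates are relevant to $t$. The multiset of relevant updates therefore determines an accurate summary at $t$.

Let $\mathcal K_t$ contain the summaries obtained by this formula from all multisets of at most $k$ triples that could be relevant to $t$. There are $U\le|J|Rd2^d$ such triples, and so $\binom{U+k}{k}$ multisets. This gives the stated bound. □

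#### 4.3.2 A Sampling Theorem for Adaptive Policies

A *driven process* is a sequence $(\mathbf Y(t),e_t)$ adapted to a filtration $(\mathcal F_t)$ such that, given $\mathcal F_t$, the variables $Y_i(t+1)$ are independent with laws $P_i^{e_t}(Y_i(t),\cdot)$. We require the sample to be $\mathcal F_0$-measurable and independent of $\mathbf Y(0)$. The events may depend arbitrarily on the sample and the past. The full shadow process, with events $(a_t,\psi_t)$, is an example.

**Theorem 3.** *There is an absolute constant $C\ge1$ such that, if $0<\delta\le1$ and $m\ge C\,d\,\Lambda^6\delta^{-12}\ln q$, every driven process satisfies*
$$\Big\langle\max_a\big|\hat f(\mathbf Y(t),a)-f(\mathbf Y(t),a)\big|\Big\rangle\le\delta B .$$

*Proof.* We show that the left side is $O(\delta\ln(1/\delta))B$ whenever $\delta\le1/3$ and
$$m\ge C'\Lambda^5\delta^{-11}\big(d+\ln(\Lambda/\delta)\big)\ln q, \tag{6}$$
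for a large absolute constant $C'$. Rescaling $\delta$ then gives the theorem.

Put $K=\ln(1/\delta)$, $W=4\Lambda/\delta$ and $\eta=\delta/W$. Let $T$ be a power of two with $K\le(1-\gamma)T<2K$. Let $Z_t\in[0,1]$ be the error at time $t$ divided by $B$. Since $\gamma^T\le\delta$,
$$\langle Z\rangle\le\delta+\frac{2K}T\sum_{t<T}\mathbb EZ_t .$$
It suffices to show that the average of $\mathbb EZ_t$ over $t<T$ is $O(\delta)$. We condition on $\mathbf Y(0)=\mathbf y$ throughout.

*A second sample.* Draw $i'_1,\dots,i'_m$ from the sampling distribution, independently of everything else, and add them to $\mathcal F_0$. Let $J$ contain the indices in either sample, and set
$$c_i=\frac1m\sum_j\big(\mathbf 1[i_j=i]-\mathbf 1[i'_j=i]\big).$$
Then $\sum_i|c_i|\le2$ and $\mathbb E\sum_ic_i^2\le2/m$. By Jensen's inequality,
$$\mathbb EZ_t\le\mathbb E\max_a\Big|\sum_{i\in J}c_i\,g_i(Y_i(t),a)\Big|. \tag{7}$$

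Apply Lemma 2 to $J$. A summary in $\mathcal K_t$, an action and a sign can be chosen in at most $\exp(\Gamma)$ ways, where
$$\Gamma=\ln q+k\big(1+\ln(1+2mRd2^d/k)\big).$$
Here $R=32\Lambda^2\delta^{-3}$ and $k=\Theta(\Lambda^4\delta^{-8}\ln q)$, so (6) gives $W\Gamma/m\le\delta^2$.

Set $\theta=\delta m/W$, so that $\Gamma/\theta\le\delta$. We use the following standard consequence of Jensen's inequality. If at most $\exp(\Gamma)$ random variables $Q$ each satisfy $\mathbb E\exp(\theta Q)\le\exp(\theta^2\beta)$, then
$$\mathbb E\max Q\le\Gamma/\theta+\theta\beta\le\delta+\theta\beta. \tag{8}$$

*Decomposition.* Fix $t$, a summary in $\mathcal K_t$, an action $a$ and $i\in J$. Let $t_i$ be the start of the $i$-frame of $t$. Let $\nu_s$ be the distribution that the summary assigns to the $i$-block of $s$. Define functions from $D_i$ to $[0,1]$ by
$$H_t=g_i(\cdot,a),\qquad H_s=P_i^{\nu_s}H_{s+1}\quad(t_i\le s<t).$$
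Telescoping gives $g_i(Y_i(t),a)=\bar g_i+M_i+\Delta_i+F_i$, where
$$\begin{aligned}
\bar g_i&=H_{t_i}(y_i),\\
M_i&=\sum_{t_i\le s<t}\big[H_{s+1}(Y_i(s+1))-(P_i^{e_s}H_{s+1})(Y_i(s))\big],\\
\Delta_i&=\sum_{t_i\le s<t}\big((P_i^{e_s}-P_i^{\nu_s})H_{s+1}\big)(Y_i(s)),\\
F_i&=H_{t_i}(Y_i(t_i))-H_{t_i}(y_i).
\end{aligned}$$
We bound the contributions of $\bar g_i$, $M_i$ and $F_i$ uniformly over summaries and actions. For $\Delta_i$ we use accuracy.

*The terms $\bar g_i$.* Condition on the unordered pairs $\{i_j,i'_j\}$. They determine $J$, $\mathcal K_t$ and all the numbers $\bar g_i$. The sum $\sum_ic_i\bar g_i$ then consists of $m$ independent symmetric terms, each of size at most $1/m$. By (8) with $\beta=1/(2m)$,
$$\mathbb E\max\Big|\sum_ic_i\bar g_i\Big|\le2\delta .$$

*Heavy variables.* Call $i$ *heavy* if $|c_i|>1/\theta$, and *light* otherwise. For heavy variables we use $|g_i-\bar g_i|\le1$. Their remaining terms thus contribute at most $\theta\sum_ic_i^2$, which has expectation at most $2\delta$.

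*The terms $M_i$.* Given $\mathcal F_s$, the time-$s$ increments of the $M_i$ are independent and centered. Each is bounded by 1 and has variance at most $\rho_i$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, together with (4),
$$\mathbb E\Big[\exp\Big(\pm\theta\sum_{i\text{ light}}c_iM_i\Big)\,\Big|\,\mathcal F_0\Big]\le\exp\Big(\theta^2W\sum_ic_i^2\Big).$$
Applying (8) conditionally on $\mathcal F_0$ gives $\mathbb E\max|\sum_{i\text{ light}}c_iM_i|\le3\delta$.

*The terms $\Delta_i$.* Suppose the summary is accurate. The rows of $P_i^{e_s}$ and $P_i^{\nu_s}$ are within total variation $\rho_i$, so each summand of $\Delta_i$ has size at most $\rho_i$. By (4), a final incomplete block contributes at most $\eta$.

In a complete block $I=[s',s'+b_i)$, replace $H_{s+1}$ by $H_{s'+b_i}$ and $Y_i(s)$ by $Y_i(s')$. Since $\|H_s-H_{s+1}\|_\infty\le\rho_i$, each summand changes by at most
$$2\rho_i\eta+2\rho_i\mathbf 1[Y_i(s)\ne Y_i(s')].$$
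The modified summands add up to $b_i\big((P_i^{\xi_I}-P_i^{\nu_{i,I}})H_{s'+b_i}\big)(Y_i(s'))$, which has size at most $b_i\rho_i\eta$ by (5).

The resulting bound on $|\Delta_i|$ is the same for all actions and all accurate summaries. Given $\mathcal F_0$, each indicator has mean at most $\eta$. So the bound has conditional mean at most $5\eta W+\eta\le6\delta$, and these terms contribute at most $12\delta$.

*The terms $F_i$.* If $\ell_i=T$, then $t_i=0$ and $F_i=0$. Otherwise $\rho_i\ell_i>W/2$, and since $K\le1/\delta$,
$$\rho_i>W/T\ge2\Lambda(1-\gamma).$$
The turnover bound gives $\rho_i\le\Lambda(1-\gamma+h_i)$, so $h_i\ge\rho_i/(2\Lambda)$.

Every $P_i^\nu$ multiplies Lipschitz constants by at most $1-h_i$. Hence $|F_i|\le(1-h_i)^{t-t_i}$. The average of this bound over $t<T$ is at most $1/(h_i\ell_i)\le4\Lambda/W=\delta$. These terms contribute at most $2\delta$ on average.

Finally, the fraction of times with no accurate summary in $\mathcal K_t$ is at most $\delta$, and the maximum in (7) never exceeds 1. Adding the bounds, the average of $\mathbb EZ_t$ is at most $22\delta$. □

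### 4.4 Approximation Error

It remains to control how feedback amplifies disagreements between the real process and its shadow.

**Theorem 4.** *Let $0<\varepsilon\le1$, $\zeta=\varepsilon^3/80$, $\bar B=\max(B,1)$ and $m=\lceil C\,d\,\Lambda^6(\bar B/\zeta)^{12}\ln q\rceil$. For every discount factor and initial distribution, the ALP-SAMPLE policy satisfies*
$$V^\pi\ \le\ V^*\ \le\ \mathrm{ALP}_m\ \le\ V^\pi+\mu(G)+\varepsilon .$$

*Proof.* Only the last inequality needs proof. Let $z=\langle\mathbf 1[\varphi_t\ne\psi_t]\rangle=\langle|p_t-\tilde p_t|\rangle$, where the expectations include the sample. The shadow earns $\mathbb EU_S$, so Proposition 1 gives
$$V^\pi\ge\mathbb EU_S-z\ge\mathrm{ALP}_m-\varepsilon/2-z .$$

Let $d_i(t)=\mathrm{dist}_i(X_i(t),Y_i(t))$. The optimal couplings give
$$\mathbb E\,d_i(t+1)\le(1-h_i)\,\mathbb E\,d_i(t)+s_i\Pr(\varphi_t\ne\psi_t).$$
Since $d_i(0)=0$, summing with discount weights yields $\langle d_i\rangle\le\gamma s_iz/\lambda_i$. Therefore $\langle\sum_id_i\rangle\le4Gz$.

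Next, evaluating all logits at $a_t$,
$$|p_t-\tilde p_t|\le|\sigma(f(\mathbf X))-\sigma(f(\mathbf Y))|+|\sigma(f(\mathbf Y))-\sigma(\hat f(\mathbf Y))|+|\sigma(\hat f(\mathbf Y))-\tilde p_t| .$$
Among intervals of a given length, $\sigma$ rises most on the one centered at zero. Thus $|\sigma(x)-\sigma(y)|\le\tanh(|x-y|/4)$. By concavity, the first term has discounted average at most $\tanh(Gz)$. The second has average at most $\zeta/4$ by Theorem 3, and the third at most $\zeta$ by (3). Hence
$$z-\tanh(Gz)\le2\zeta. \tag{9}$$

Write $\mu=\mu(G)$. We claim that $\tanh(G(\mu+x))\le\mu+\tanh x$ for $x\ge0$. This is immediate if $G\le1$. If $G>1$, concavity gives $G\,\mathrm{sech}^2(G\mu)\le1$, and so
$$G\,\mathrm{sech}^2(G\mu+Gx)\le G\,\mathrm{sech}^2(G\mu)\,\mathrm{sech}^2(Gx)\le\mathrm{sech}^2x .$$
Integrating proves the claim.

If $z=\mu+x$ with $0<x\le1$, then (9) gives $x^3/5\le x-\tanh x\le\varepsilon^3/40$. So $z\le\mu+\varepsilon/2$. □

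**Corollary 5.** *Fix $B$, $\Lambda$, $d$ and $\varepsilon$. Given a logistic MDP with explicitly listed actions and an initial state, a randomized policy with loss at most $\mu(G)+\varepsilon$ can be constructed in polynomial time and executed in polynomial time per step. For $G\le1$ this is a polynomial-time approximation scheme.*

*Proof.* The sampled LP has $O(d^mq)=q^{O(1)}$ variables and constraints. The discount factor and the speeds enter only as coefficients, so they may be given in binary. Rounding $\sigma(\hat f)$ to within $\zeta/2$ in (3) preserves feasibility and (9), and at most doubles the failure bound in Proposition 1. Sampling each step to total variation accuracy $\varepsilon(1-\gamma)$ costs a further $O(\varepsilon)$. Now rescale $\varepsilon$. □

For a fixed action set, the number of LP variables and constraints is a constant.

## 5 Lower Bounds

### 5.1 Hardness Above the Critical Gain

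When $G>1$, feedback can sustain two click rates, $(1\pm\mu(G))/2$. We arrange that reaching the higher one requires solving an NP-hard problem.

**Theorem 6.** *Fix $G>1$ and $\varepsilon>0$, and let $\mu=\mu(G)$. Consider logistic MDPs with gain at most $G$, $B\le4G+\varepsilon$, $\Lambda\le2$, $d\le4$, no crosses, reward $\varphi$ and $1/(1-\gamma)\le n$. For a given initial state, it is NP-hard to distinguish*
$$V^*\ge\frac{1+\mu}2-\varepsilon\qquad\text{from}\qquad V^*\le\frac{1-\mu}2+\varepsilon .$$
*Unless NP $\subseteq$ BPP, no polynomial-time planner has loss at most $\mu-3\varepsilon$ on this class.*

*Proof.* By continuity of $\mu$, we may take $G$ rational. We reduce from deciding whether a graph with $N$ vertices has an independent set of size $k$, where $2\le k\le N$ and $N$ is large.

Let $Q$ be the identity plus the adjacency matrix, and let $F(y)=y^{\mathsf T}Qy$. By the Motzkin–Straus theorem [17], the minimum of $F$ on the probability simplex is the reciprocal of the independence number. Let $\tau$ be the midpoint of $1/k$ and $1/(k-1)$. It is at least $N^{-2}/2$ from each.

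*Construction.* The actions are the vertices. Put $n_0=2N^{33}$, $\rho=N^{-3}$, $\rho'=N^{-11}$ and $\gamma=1-N^{-16}$. There are two kinds of variables:

- There are $n_0$ *engagement bits*, each overwritten by $\varphi$ with probability $\rho'$. Let $z_t$ be the fraction equal to 1, with $z_0=1/2$.
- Each vertex $j$ has $n_0$ *exposure variables* $(b,b')\in\{0,1\}^2$. Under action $a$, each is replaced with probability $\rho$ by $(\mathbf 1[a=j],\,Q_{aj}b)$. They start at $(1,1)$ if $j=1$, and at $(0,0)$ otherwise. Let $y_t(j)$ be the fraction with $b=1$. Let $c_t$ be the sum over $j$ of the fractions with $b'=1$.

The logit is
$$f_t=4G(z_t-\tfrac12)+N^{-2}(\tau-c_t).$$

Engagement bits have $B_i=4G/n_0$, $h_i=\rho_i=\rho'$ and $s_i=\rho'B_i$. Give exposure variables the metric $(2|b-\tilde b|+|b'-\tilde b'|)/(N^2n_0)$. A simultaneous replacement at least halves this distance, so they have $h_i=\rho/2$ and $s_i=0$. Since $\lambda_i\ge h_i$, the gain is at most $G$ and $\Lambda\le2$. Also $B=4G+3/N$.

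*Removing the noise.* Let $p_t=\sigma(f_t)$, and let $\mathbf 1_a$ be the unit vector of vertex $a$. Starting from the true initial values, define
$$\bar y_{t+1}=(1-\rho)\bar y_t+\rho\mathbf 1_{a_t},\qquad \bar c_{t+1}=(1-\rho)\bar c_t+\rho(Q\bar y_t)_{a_t},\qquad \bar z_{t+1}=(1-\rho')\bar z_t+\rho'p_t .$$
Under any policy, the following two statements hold for all $t\le N^{17}$ with probability $1-o(1)$:

- Each fraction is within $N^{-16}$ of its conditional mean given the preceding state and event, by Hoeffding's inequality.
- $|\sum_{s<t}\rho'(1-\rho')^{t-1-s}(\varphi_s-p_s)|\le N^{-5}$, by Azuma's inequality, since the squared coefficients sum to at most $\rho'$.

We work on this event. Summing geometric series gives $\|y_t-\bar y_t\|_\infty\le N^{-13}$, $|c_t-\bar c_t|\le2N^{-12}$ and $|z_t-\bar z_t|\le2N^{-5}$.

*The exposure signal.* Suppose there is no independent set of size $k$. Each $\bar y_t$ lies in the simplex, so $F(\bar y_t)\ge1/(k-1)$. Expanding the quadratic form,
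$$F(\bar y_{t+1})-F(\bar y_t)=2\rho\big((Q\bar y_t)_{a_t}-F(\bar y_t)\big)+O(\rho^2).$$
Hence $\kappa_t=\bar c_t-F(\bar y_t)/2$ satisfies $\kappa_0=1/2$ and
$$\kappa_{t+1}=(1-\rho)\kappa_t+\rho F(\bar y_t)/2+O(\rho^2).$$
It follows that $\bar c_t\ge1/(k-1)-O(\rho)$. So every policy has $\tau-\bar c_t\le-N^{-2}/3$ at all times.

Suppose instead that there is such a set, and cycle through it. Then
$$(Q\bar y_t)_{a_t}\le(1-\rho)^t+\sum_{j\ge1}\rho(1-\rho)^{jk-1}\le(1-\rho)^t+1/k .$$
Therefore $\tau-\bar c_t\ge N^{-2}/3$ for all $t\ge N^4$.

*Amplification.* Put $w_t=2\bar z_t-1$. Then $w_0=0$ and
$$w_{t+1}-w_t=\rho'\big(\tanh(f_t/2)-w_t\big),\qquad f_t=2Gw_t+N^{-2}(\tau-\bar c_t)+O(N^{-5}). \tag{10}$$
Consider the cycling policy. At time $N^4$ we have $w_t\ge-2N^{-7}$, and from then on $f_t\ge2Gw_t+N^{-4}/4$. Since $\tanh(Gw)\ge w$ on $[0,\mu]$, the increment in (10) is $\Omega(N^{-15})$ whenever $w_t\in[-2N^{-7},\mu]$. No increment exceeds $2\rho'$ in size.

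Thus, from some time $O(N^{15})$ until time $N^{17}$, we have $w_t\ge\mu-2\rho'$ and $p_t\ge(1+\mu)/2-o(1)$. These times carry $1-o(1)$ of the discount weight. If there is no independent set of size $k$, the same argument with signs reversed gives $p_t\le(1-\mu)/2+o(1)$ under every policy. This proves the gap.

Since the horizon is polynomial, the value of a planner's policy can be estimated by simulation. A loss of at most $\mu-3\varepsilon$ would therefore separate the two cases. □

These instances satisfy $s_i\le h_iB_i$, so the threshold at range 4 mentioned in Section 3 is also sharp.

### 5.2 Limits of ALP

The error and the scope in Theorem 4 are both optimal for ALP, without any complexity assumption.

**Proposition 7.** *For all $G>1$, $m\ge1$ and $\varepsilon>0$, there is an instance with one action, $d=2$, $\Lambda=1$, $B=4G$ and gain at most $G$ for which $\mathrm{ALP}_m-V^*\ge\mu(G)-\varepsilon$.*

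*Proof.* Keep only the engagement bits above, and write $w=2z-1$. Fix $\theta\in(0,\mu)$. The function $\tanh(Gw)-w$ is bounded away from zero on compact subsets of $(0,\mu)$. So (10), without the exposure term, shows that the value from $w=\theta$ is at least $(1+\mu)/2-o(1)$ as $N\to\infty$. Likewise, the value from $w=-\theta$ is at most $(1-\mu)/2+o(1)$.

Let $\alpha$ be invariant under permutations of the bits, with mass $1-\beta$ at $w=-\theta$. Spread the remaining mass $\beta$ evenly over $m+1$ equally spaced values of $w$ from $-1$ to $1$. We take $\theta$ rational and choose $N$ so that all these values occur.

Averaging over permutations turns an optimal solution of (1) into an optimal solution that is a polynomial $p(w)$ of degree at most $m$ [15]. It is non-negative on states, and its objective is at most 1. Hence it lies in $[0,(m+1)/\beta]$ at the equally spaced points. By interpolation, its Lipschitz constant on $[-1,1]$ is at most some $L(m,\beta)$.

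Choose $\theta\le\beta/(2L(m,\beta))$. Then $p(-\theta)\ge p(\theta)-\beta\ge(1+\mu)/2-\beta-o(1)$. The error is therefore at least $(1-\beta)(\mu-\beta-o(1))$, and we take $\beta$ small. □

**Proposition 8.** *There are $c>0$ and instances with $G=0$, $B=\Lambda=1$, $d=2$ and arbitrarily large $A$ such that $\mathrm{ALP}_m-V^*\ge1/20$ whenever $m\le c\log|A|$.*

*Proof.* Take $n$ static bits, uniform $\alpha$ and reward $\varphi$. Let $A$ be a binary linear code of dimension $\lfloor n/10\rfloor$ whose dual has distance $\Omega(n)$. Such codes exist by the Gilbert–Varshamov bound, and a uniform codeword is $\Omega(n)$-wise uniform [14]. Let $f(\mathbf x,a)$ be the fraction of coordinates in which $\mathbf x$ and $a$ agree.

For small $c$, a feasible $V$ has the same mean under $\alpha$ as on the code, where it is at least $\sigma(1)$. On the other hand,
$$\mathbb E_\alpha\max_af(\mathbf x,a)\le\tfrac12+\sqrt{\ln|A|/(2n)}\le\tfrac34 .$$
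By concavity, $V^*\le\sigma(3/4)<\sigma(1)-1/20$. □

### 5.3 Range and Turnover

**Proposition 9.** *If the bound on $B$ or the bound on $\Lambda$ is dropped, then approximating $V^*$ within some positive constant is NP-hard, even for $G=0$ and constant $d$.*

*Proof.* For unbounded $B$, keep only the exposure variables in Theorem 6, and use the logit $N^3(\tau-c_t)$. The two cases then have values $1-o(1)$ and $o(1)$.

For unbounded $\Lambda$, take a 3-CNF formula with $N$ variables, reward $\varphi$ and $\gamma=1-N^{-2}$. An action announces a value for one formula variable. Each clause has a state variable that stores the first value announced for each of its three variables, so $d=27$. The logit is the fraction of clauses satisfied by the stored values, so $B=1$.

Then $V^*=\sigma(\mathrm{opt})-o(1)$, where $\mathrm{opt}$ is the largest satisfiable fraction of clauses. It is NP-hard to distinguish $\mathrm{opt}=1$ from $\mathrm{opt}\le0.9$ [11]. □

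## 6 Extensions

### 6.1 Multiple Responses and Non-linear Models

Theorem 3 does not use the response model. Suppose the response lies in a finite set $\Phi$ with at least two elements, and let $q=|A||\Phi|$. Suppose its law is a function of $a$ and a score $f(\mathbf x,a)\in\mathbb R^k$, each of whose coordinates has the additive form above, with the same metrics.

Assume this function is $L$-Lipschitz from $\ell_\infty$ to total variation on each box $v(a)+[0,B]^k$. This covers $k$ logistic responses, as well as networks with $k$ units in their first layer. Define $G_L=\gamma L\sum_is_i/\lambda_i$. In ALP-SAMPLE, replace (3) by the requirement that the expected total variation distance from the sampled response law be at most $L\zeta$, and couple the responses maximally.

**Corollary 10.** *If $G_L<1$, $0<\zeta\le1$ and $m\ge C\,d\,\Lambda^6(k\bar B/\zeta)^{12}\ln q$, then*
$$V^\pi\ge(1-\zeta)\,\mathrm{ALP}_m-\frac{2L\zeta}{1-G_L}.$$

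*Proof.* The failure probability in Proposition 1 becomes at most $kB/(2\zeta\sqrt m)\le\zeta$. Theorem 3, applied to each coordinate, gives $\langle\|\hat f-f\|_\infty\rangle\le\zeta$ along the shadow. The argument for (9) then gives $z\le G_Lz+2L\zeta$. □

### 6.2 Rare Responses

An additive guarantee says little when clicks are rare. For a single logistic response with reward $\varphi$, let $L$ be the largest slope of $\sigma$ on the intervals $[v(a),v(a)+B]$. Then
$$L\le\max_a\sigma(v(a)+B)\le\exp(B)\max_a\sigma(v(a))\le\exp(B)\,V^* .$$
So if $G_L$ is bounded away from 1, Corollary 10 gives $V^\pi\ge(1-\varepsilon)V^*$ with a sample size that is independent of the click rate.

## 7 Concluding Remarks

For logistic MDPs with bounded range, turnover and domain size, the best loss attainable in polynomial time is $\mu(G)$, assuming NP $\not\subseteq$ BPP. The same quantity is the worst-case error of ALP with logarithmic scope. The number of variables, the horizon and the mixing time play no part in either answer.

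The results have limits. Our constants are far too large for direct use, and we have not tried to optimize the exponents. The policy is randomized and keeps a shadow state; we prove nothing about the greedy policy of the ALP solution. It remains open whether the sampling theorem extends to general parent sets among the state variables, or to an unbounded number of responses.
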